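# The Order of Volterra Approximants for Stable Feedback Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider discrete-time and continuous-time systems built from linear filters and memoryless nonlinearities, with feedback allowed, whose loop equations have a causal solution with finite incremental gain in the supremum norm. Inputs are subject only to an amplitude bound. We show that if the nonlinearities have smoothness $r>1$, then doubly-finite Volterra approximants of order $q$, with measures as kernels, achieve uniform error $O(q^{-r})$. This exponent is the best possible even for one memoryless nonlinearity. Given bounds on the gains, the smoothness and the number of inputs to each nonlinearity, the constant is independent of the memory and of the number of blocks. For a single loop with nonzero dc gain and noninteger $r$, local smoothness $r$ is necessary and sufficient for this rate at all amplitudes.

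The case $r=1$ is different. For scalar Lipschitz nonlinearities there is still a uniform power rate, but its exponent is strictly less than one, however small the bound on the loop gain. For an individual contracting Lipschitz differential equation, every exponent below one is attained.

## 1. INTRODUCTION

Anyone who models a nonlinear circuit, channel or control loop by a Volterra series must choose its order. The existence of good approximants is well understood. Sandberg [1] showed that a causal time-invariant discrete-time map is a uniform limit of doubly-finite Volterra approximants exactly when it has approximately-finite memory and meets a continuity condition. Sufficient conditions in continuous time are given in [2] and [3], and conditions of this kind are verified for classes of stable systems in [4] and [5]. These results rest on compactness, which in continuous time is typically supplied by a slew-rate limit. They do not say how large the order must be.

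There are three familiar ways to estimate it.

- For analytic systems one can truncate a convergent Volterra expansion [6], [7]. This covers small inputs, and does not apply to splines or saturations.
- One can approximate a function of finitely many input samples, as is done for convolutional networks in [8]. The bounds then grow with the number of samples. Smoothness does not in general remove such dependence: there are uniformly smooth functions on a Hilbert ball that are not limits of polynomials [9].
- One can replace each nonlinearity by a polynomial. The degrees then multiply from layer to layer (see, e.g., [10]). Unrolling a contractive loop in this way gives order $\exp(O(\log^2(1/\epsilon)))$ for error $\epsilon$.

Here we show that order $O(\epsilon^{-1/r})$ suffices for every incrementally stable interconnection whose nonlinearities have smoothness $r>1$ (Theorem 1). Thus memory and feedback cost only a constant factor. No slew-rate limit, small-gain condition or rate of decay of the impulse responses is assumed. For single loops the result yields a necessary and sufficient condition (Theorem 2). Theorems 3 and 4 concern Lipschitz nonlinearities, and show in particular that Theorem 1 is false for $r=1$.

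The main tool is Lemma 1. It shows that when a nonlinearity acts on a sum of terms of decreasing size and increasing order, the high-order terms need only be raised to low powers. We combine this with a Newton correction.

Several of the ideas have antecedents. The use of approximation within Newton's method goes back to Nash and Moser [11], and the gain of regularity by linearization is in the spirit of Bony [12]. Inverses in approximation algebras are studied in [13]. Giving few resources to small corrections is the principle of multilevel methods, including multilevel Picard iteration [14] and quantum algorithms for nested expectations [15]. Our lower bound uses Riesz products in a way related to their use for Ornstein's non-inequalities [16].

## 2. APPROXIMATION OF FEEDBACK SYSTEMS

### 2.1. Preliminaries

Let $\mathbb T$ be $\mathbb Z$ or $\mathbb R$, and let $\mathbb T_+$ be its nonnegative part. A *signal* is a bounded real Borel function on $\mathbb T$, with the supremum norm. Vectors carry the maximum norm unless we say otherwise. The set $S$ of inputs consists of all signals of norm at most one. A *filter* is convolution with a finite signed measure $k$ on $\mathbb T_+$, and $\|k\|$ is the total variation. For a matrix $K$ of filters, $\|K\|=\max_i\sum_j\|k_{ij}\|$.

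A *Volterra map of order at most $q$* has the form

$$(Vs)(t)=k_0+\sum_{j=1}^q\int s(t-\tau_1)\cdots s(t-\tau_j)\,dk_j(\tau),$$

where $k_0\in\mathbb R$ and $k_j$ is a finite signed measure on $\mathbb T_+^j$, as in [7]. (In continuous time, impulsive kernels are needed even for $s(t)^2$.) It is *doubly finite* if the $k_j$ have bounded support. Filtering does not raise the order, and orders add under multiplication. Put

$$E_q(G)=\inf_V\ \sup_{s\in S}\|Gs-Vs\|,$$

where $V$ has order at most $q$. The tails of finite measures can be discarded, so the infimum is the same if $V$ is required to be doubly finite.

The systems we study are governed by

$$u=x+K\varphi(u),\qquad x_i=b_i*s,\qquad Gs=u_1. \tag{1}$$

Here $u$ is a vector of $m$ signals, $K$ is a matrix of filters, the $b_i$ are filters, and $\varphi:\mathbb R^m\to\mathbb R^m$ acts pointwise, with $\varphi(0)=0$. We call $\varphi$ *diagonal* if each $\varphi_i$ depends only on $u_i$.

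Write $r\ge1$ as $\ell+\alpha$, with $\ell$ an integer and $0<\alpha\le1$. A function has *smoothness $r$ with bound $B$* if its partial derivatives of orders $1,\dots,\ell$ are bounded by $B$, and those of order $\ell$ are $\alpha$-Hölder with constant $B$. For $r=1$ this is a Lipschitz condition.

We say that (1) is of *class $(r,B,d)$*, where $B\ge1$, if the following hold.

**A.1** $\|K\|\le B$, and $\|b_i\|\le B$ for each $i$.

**A.2** Each $\varphi_i$ depends on at most $d$ coordinates and has smoothness $r$ with bound $B$.

**A.3** The map $F(u)=u-K\varphi(u)$ is a bijection of the space of vector signals, and $F^{-1}$ is causal and Lipschitz with constant $B$.

Under A.3, $G$ is causal and time invariant. For Lipschitz $\varphi$, A.3 holds with some $B$ for every loop-free diagram, and whenever $K\varphi$ is a contraction.

As another example, consider

$$\dot z=f(z,s),\qquad \langle f(z,a)-f(z',a),\,z-z'\rangle\le-c\,|z-z'|_2^2, \tag{2}$$

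where $f:\mathbb R^n\times\mathbb R\to\mathbb R^n$ is Lipschitz, $f(0,0)=0$ and $c>0$. Take $u=(z,s)$ and $\varphi(u)=(z+f(z,s),0)$, and let $K$ be convolution with $e^{-\tau}$. The equation $F(u)=(x',x'')$ says that $\zeta=z-x'$ is a bounded solution of $\dot\zeta=x'+f(\zeta+x',x'')$. By (2) there is exactly one, and it is causal and Lipschitz in $(x',x'')$. So A.3 holds.

The letters $C$ and $c$ denote positive constants that may change from line to line.

### 2.2. Approximation and Smooth Nonlinearities

Our main result is the following.

**Theorem 1:** Let $r>1$. There is a constant $C(r,B,d)$ such that every system of class $(r,B,d)$ satisfies

$$E_q(G)\le C(r,B,d)\,q^{-r},\qquad q\ge1 .$$

The proof uses two lemmas.

**Lemma 1:** Let $\phi:\mathbb R^d\to\mathbb R$ have smoothness $r\ge1$ with bound $B$. Let $\lambda>0$. For $0\le l\le L$ let $a_l>0$ and $t_l\ge0$, with $\sum_l e^{-t_l}\le2$. Then there is a real polynomial $P$ in $y_0,\dots,y_L\in\mathbb R^d$, depending linearly on $\phi$ and of degree at most $2\lambda a_l+t_l$ in each coordinate of $y_l$, such that

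$$|\phi(y_0+\dots+y_L)-P(y)|\le C(r,d)\,B\Big(\lambda^{-r}+\sum_l a_le^{-t_l}\Big) \tag{3}$$

whenever $|y_l|\le a_l$ for all $l$.

If a vector of Volterra maps of order at most $p_l$ is substituted for each $y_l$, then $P$ becomes a Volterra map of order at most

$$d\sum_l p_l\,(2\lambda a_l+t_l). \tag{4}$$

*Proof:* Fix a real even Schwartz function $\vartheta$ whose Fourier transform equals one near zero and vanishes outside $[-\frac12,\frac12]$. It is entire, its moments of positive order vanish, and integration by parts gives $\int|\vartheta(a+ib)|\,da\le Ce^{|b|}$. Let $\psi$ be the convolution of $\phi$ with $\prod_{j=1}^d\lambda\vartheta(\lambda z_j)$. By Taylor's formula, $|\phi-\psi|\le CB\lambda^{-r}$ on $\mathbb R^d$. Also, $\psi$ is entire and

$$|\partial_j\psi(z)|\le CB\exp\Big(\lambda\sum_k|\operatorname{Im}z_k|\Big).$$

Put $y_l=a_lw_l$ and $g(w)=\psi(\sum_l a_lw_l)$. Label the $d(L+1)$ scalar coordinates of $w$ by an index $i$, and write $a_i,t_i$ for the corresponding $a_l,t_l$. Let $Z_i$ be the operator that retains the terms of degree greater than $2\lambda a_i+t_i$ in the Chebyshev expansion in $w_i$.

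Let $\Gamma$ be the ellipse with foci $\pm1$ and semiaxes $\cosh1$ and $\sinh1$, both less than two. The $n$th Chebyshev coefficient of an entire function $h$ is at most $2e^{-n}\max_\Gamma|h|$ in modulus. Hence

$$\max_{[-1,1]}|Z_ih|\le4e^{-2\lambda a_i-t_i}\max_\Gamma|h| .$$

Let $A$ be a nonempty set of indices, let $Z_A=\prod_{i\in A}Z_i$, and choose $i_0\in A$. Then $Z_Ag=Z_A(g-g|_{w_{i_0}=0})$. If $w_i\in\Gamma$ for $i\in A$ and the other coordinates are real, the bound on $\partial_j\psi$ gives

$$\big|g-g|_{w_{i_0}=0}\big|\le CBa_{i_0}\exp\Big(2\lambda\sum_{i\in A}a_i\Big).$$

Applying the one-variable estimate in each coordinate in $A$, we obtain $|Z_Ag|\le CBa_{i_0}\prod_{i\in A}4e^{-t_i}$ on the real cube.

The function $P=\prod_i(I-Z_i)g$ is a polynomial with the stated degrees, and

$$|g-P|\le\sum_{A\ne\emptyset}|Z_Ag|\le CB\Big(\sum_ia_ie^{-t_i}\Big)\prod_i(1+4e^{-t_i}).$$

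The last product is at most $e^{8d}$. ∎

**Lemma 2:** Let $\Lambda$ be a constant matrix. If $I-K\Lambda$ has a bounded causal inverse on vector signals, then that inverse is a matrix of filters whose norm is at most the operator norm.

*Proof:* Let $D=I-K\Lambda$. By the Riesz representation theorem, there is a matrix $\nu$ of measures, with the stated norm bound, such that $(D^{-1}w)(0)=(\nu*w)(0)$ for continuous $w$ vanishing at infinity. By causality $\nu$ is supported in $\mathbb T_+$. Since $D$ preserves this class of $w$, we have $\nu*(\delta I-K\Lambda)=\delta I$ as measures. Thus $\nu*Dw=w$ for every vector signal $w$. As $D$ is onto, $D^{-1}$ is convolution with $\nu$. ∎

*Proof of Theorem 1:* To obtain a uniform constant, place all systems of class $(r,B,d)$ side by side and drive them with the same input. The result is one system of the form (1), with infinitely many components and block-diagonal $K$ and $\varphi$, that obeys the same bounds.

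Let $\mathcal B$ be the Banach space of uniformly bounded families, indexed by the components, of maps from $S$ to signals. Let $\mathcal V_q\subset\mathcal B$ consist of the families of Volterra maps of order at most $q$, and let $\mathcal V$ be the closure of $\bigcup_q\mathcal V_q$. We have $x\in\mathcal V_1$ and $u=F^{-1}x\in\mathcal B$. It suffices to show that $\operatorname{dist}(u,\mathcal V_q)=O(q^{-r})$.

Say that a bounded linear operator on $\mathcal B$ has *finite order* if, for some $p$, it maps $\mathcal V_q$ into $\mathcal V_{q+p}$ for every $q$. Let $\mathcal O$ be the norm closure of the algebra of these operators. It contains $K$, and its members preserve $\mathcal V$.

The $\varphi_i$ and their first derivatives form an equicontinuous family of functions of $d$ variables, uniformly bounded on each cube. On a cube they can therefore be approximated to any accuracy by polynomials of a common degree. Consequently, if $v\in\mathcal V$, then $\varphi(v)\in\mathcal V$ and multiplication by the Jacobian $\varphi'(v)$ belongs to $\mathcal O$.

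*Step 1: Linearization.* Put $\beta=\min(1,r-1)$ and $F'(v)=I-K\varphi'(v)$. Then

$$\|F(v+w)-F(v)-F'(v)w\|\le C\|w\|^{1+\beta}. \tag{5}$$

By A.3 and scaling, $\|w\|\le B\|F'(v)w\|$. Given $y$, let $w_\epsilon=[F^{-1}(F(v)+\epsilon y)-v]/\epsilon$. These are bounded, and $F'(v)w_\epsilon\to y$ as $\epsilon\to0$ by (5). So they converge, and their limit $w$ satisfies $F'(v)w=y$. Thus $F'(v)$ has an inverse of norm at most $B$, which is causal because it is a limit of causal maps.

*Step 2: Continuation.* For $0\le\sigma\le1$ let $u_\sigma=F^{-1}(\sigma x)$ and $D_\sigma=F'(u_\sigma)$. We claim that $u_\sigma\in\mathcal V$ and $D_\sigma^{-1}\in\mathcal O$. For $\sigma=0$ we have $u_\sigma=0$, and the claim follows from Lemma 2.

Suppose that it holds for $\sigma$, and let $|\sigma'-\sigma|\le h$, so that $\|u_{\sigma'}-u_\sigma\|\le B^2h$. The map $N(v)=v-D_\sigma^{-1}(F(v)-\sigma'x)$ preserves $\mathcal V$, and

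$$N(v)-u_{\sigma'}=D_\sigma^{-1}K\big[\varphi(v)-\varphi(u_{\sigma'})-\varphi'(u_\sigma)(v-u_{\sigma'})\big].$$

When $\|v-u_{\sigma'}\|\le B^2h$, the right side has norm at most $Ch^\beta\|v-u_{\sigma'}\|$. For small $h$ the iterates of $N$ starting at $u_\sigma$ therefore converge to $u_{\sigma'}$, and so $u_{\sigma'}\in\mathcal V$. It follows that $D_{\sigma'}\in\mathcal O$. Since $\|D_{\sigma'}-D_\sigma\|\le Ch^\beta$, a Neumann series gives $D_{\sigma'}^{-1}\in\mathcal O$. The choice of $h$ does not depend on $\sigma$, so the claim is proved.

In particular, $u\in\mathcal V$ and $F'(u)^{-1}\in\mathcal O$.

*Step 3: A recursive inequality.* Put $\epsilon_l=\operatorname{dist}(u,\mathcal V_{2^l})+2^{-rl}$. These numbers decrease to zero. Choose $U_l\in\mathcal V_{2^l}$ with $\|u-U_l\|\le\epsilon_l$, and put $U_{-1}=0$. Then $\|U_l-U_{l-1}\|\le a_l$, where $a_0=\max(1,\|U_0\|)$ and $a_l=2\epsilon_{l-1}$ for $l\ge1$. Let

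$$\mu_L=\sum_{l=0}^L2^{l-L}a_l .$$

Then $\mu_L\ge2^{-L}$ and $\mu_L\to0$.

Let $j$ be an integer with $2^j\ge4d(4+2r)$, and let $t=2^j/(4d)$. Apply Lemma 1 to each component of $\varphi$, with

$$y_l=U_l-U_{l-1},\qquad\lambda=1/\mu_L,\qquad t_l=t+(r+1)(L-l).$$

By (4), the resulting family $P$ has order at most $d\,2^L(4+2r+2t)\le\frac34\,2^{L+j}$. By (3),

$$\|\varphi(U_L)-P\|\le C\mu_L^r+Ce^{-t}\sum_{l\le L}e^{-(r+1)(L-l)}a_l .$$

By Step 2 there is an operator $R$ of finite order, independent of $L$, with $\|R-F'(u)^{-1}\|\le e^{-t}$. Put

$$U^+=U_L+R\,(x+KP-U_L).$$

For large $L$ this belongs to $\mathcal V_{2^{L+j}}$. Since $x+K\varphi(U_L)-U_L=F(u)-F(U_L)$, (5) gives

$$\|u-U^+\|\le C(e^{-t}+\epsilon_L^\beta)\epsilon_L+C\|\varphi(U_L)-P\| .$$

For large $L$ we have $\epsilon_L^\beta\le e^{-t}$ and $\epsilon_L\le a_L$. Also $2^{-r(L+j)}\le\mu_L^r$. Hence there is a constant $C_1$, *independent of $j$*, such that

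$$a_{L+j+1}\le C_1\mu_L^r+C_1e^{-t}\sum_{l\le L}e^{-(r+1)(L-l)}a_l,\qquad L\ge L_0(j). \tag{6}$$

*Step 4: The rate.* Since $t=2^j/(4d)$, we can fix $j$ so large that $2C_1e^{-t}2^{r(j+1)}\le\frac14$. For $0<\rho\le r$ put $M_L=\max_{l\le L}2^{\rho l}a_l$. The sum in (6) is at most $2M_L2^{-\rho L}$, so for large $L$

$$2^{\rho(L+j+1)}a_{L+j+1}\le C\,2^{\rho L}\mu_L^r+\tfrac14M_L . \tag{7}$$

First take $\rho=\frac12$. Then $2^{L/2}\mu_L\le4M_L$, while $\mu_L^{r-1}\to0$. The right side of (7) is eventually at most $\frac12M_L$, so $M_L$ is bounded. Thus $a_l=O(2^{-l/2})$.

Next suppose that $a_l=O(2^{-\rho_0l})$ with $0<\rho_0<1$. Then $\mu_L=O(2^{-\rho_0L})$, and for $\rho=r\rho_0$ the right side of (7) is at most $C+\frac14M_L$. Hence $a_l=O(2^{-r\rho_0l})$. Finitely many repetitions give an exponent greater than one. (If the exponent one occurs, decrease it slightly and repeat.)

Now $\mu_L=O(2^{-L})$, and (7) with $\rho=r$ gives $a_l=O(2^{-rl})$. ∎

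For a single loop, Theorem 1 leads to a criterion.

**Theorem 2:** Let $r>1$ be a noninteger. For $A>0$ let $G_A$ be the map $s\mapsto u$ defined by the scalar equation $u=As+k*\varphi(u)$. Assume that $\varphi$ is Lipschitz with $\varphi(0)=0$, that A.3 holds, and that the dc gain $k(\mathbb T_+)$ is not zero. Then (i) and (ii) are equivalent.

(i) For every $A>0$, $E_q(G_A)=O(q^{-r})$.

(ii) $\varphi$ has smoothness $r$ on every bounded interval.

We use the following lemma, which is needed also in the next section.

**Lemma 3:** Let (1) be of class $(1,B,1)$ with $\varphi$ diagonal. Let $J_i$ be the smallest closed interval containing the difference quotients of $\varphi_i$. Then A.3 continues to hold if $\varphi$ is replaced by any diagonal $\tilde\varphi$ with $\tilde\varphi(0)=0$ such that the difference quotients of each $\tilde\varphi_i$ lie in $J_i$.

*Proof:* We first show that $\|w\|\le B\|w-K\Lambda w\|$ for every $w$ and every diagonal matrix $\Lambda$ of signals with $\Lambda_i(t)\in J_i$. By uniform approximation we may assume that $w$ and $\Lambda$ take finitely many values, and that $\Lambda_i(t)$ is interior to $J_i$ unless $J_i$ is a point.

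If $b$ is interior to $J_i$, there are points where $\varphi_i'>b$ and points where $\varphi_i'<b$. So for all small $h\ne0$, the intermediate value theorem gives an $a$ with $\varphi_i(a+h)-\varphi_i(a)=bh$. If $J_i=\{b\}$, every $a$ will do. Hence, for small $\epsilon>0$, there is a finite-valued Borel $v$ with $\varphi(v+\epsilon w)-\varphi(v)=\epsilon\Lambda w$. The inequality now follows from A.3.

Let $F_\sigma=I-K[(1-\sigma)\varphi+\sigma\tilde\varphi]$. Taking for $\Lambda$ the appropriate difference quotients, we get $\|u-v\|\le B\|F_\sigma u-F_\sigma v\|$ for $0\le\sigma\le1$. Suppose that $F_\sigma$ has a causal inverse and that $|\sigma'-\sigma|\le1/(4B^3)$. Then $F_{\sigma'}u=x$ is solved by iterating the causal contraction $u\mapsto F_\sigma^{-1}(x+F_\sigma u-F_{\sigma'}u)$, so $F_{\sigma'}$ has a causal inverse. Finitely many steps lead from $\sigma=0$ to $\sigma=1$. ∎

*Proof of Theorem 2:* Assume (ii). The solutions satisfy $\|u\|\le BA$. Choose a smooth compactly supported $\chi$ with $\chi(a)=a$ for $|a|\le BA$, and let $\tilde\varphi(a)=\int_0^a\varphi'(\chi(b))\,db$. This function has smoothness $r$ on $\mathbb R$, and it meets A.3 by Lemma 3. It defines the same $G_A$, so Theorem 1 gives (i).

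Assume (i). The response to a constant input $a$ is the constant $g(Aa)$, where $g$ is the bi-Lipschitz inverse of $b\mapsto b-k(\mathbb T_+)\varphi(b)$. On constant inputs a Volterra map of order at most $q$ is a polynomial of degree at most $q$. So $g$ can be approximated on $[-A,A]$ by such polynomials with error $O(q^{-r})$. For noninteger $r$, Bernstein's inverse theorem [17] states that such a function has smoothness $r$ on compact subintervals of $(-A,A)$. Since $A$ is arbitrary and $|g'|$ is bounded below, $g^{-1}$ has smoothness $r$ locally. Hence so does $\varphi$. ∎

### 2.3. Approximation and Lipschitz Nonlinearities

By Jackson's theorem, a memoryless Lipschitz nonlinearity has error $O(1/q)$. One might therefore expect Theorem 1 to hold for $r=1$. It does not, although a power rate survives.

**Theorem 3:**

(a) For each $B$ there are $C,\rho>0$ such that $E_q(G)\le Cq^{-\rho}$ for all $q\ge1$ and all systems of class $(1,B,1)$ with $\varphi$ diagonal.

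(b) For each $\gamma\in(0,1)$ there are $c,\delta>0$ with the following property. For every $q\ge1$ there is a loop-free system (1), with $\|K\|\le\gamma$, $\|b_i\|\le1$, and $\varphi$ diagonal and Lipschitz with constant one, such that $E_q(G)\ge c\,q^{-1+\delta}$.

The systems in (b) are of class $(1,(1-\gamma)^{-1},1)$. So for every $B>1$, the exponent in (a) is less than one.

*Proof of (a):* All constants depend only on $B$. Choose a constant diagonal matrix $\Lambda$ with $\Lambda_i\in J_i$. By Lemmas 3 and 2, $(I-K\Lambda)^{-1}$ is a matrix of filters. Replace $\varphi(u)$ by $\varphi(u)-\Lambda u$, and multiply $K$ and $x$ on the left by $(I-K\Lambda)^{-1}$. This leaves the solution unchanged. By Lemma 3, after enlarging $B$, we may assume that $K\varphi$ is $B$-Lipschitz and that $I-\sigma K\varphi$ has a $B$-Lipschitz inverse for $0\le\sigma\le1$.

Choose $h\le1/(4B^2)$ with $1/h$ an integer. We claim that for $\sigma=0,h,2h,\dots,1$ there is a finite recursion

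$$v_{j+1}=y+\sum_{i\le j}\beta_{ji}K\varphi(v_i),\qquad\beta_{ji}\ge0,\qquad\sum_i\beta_{ji}=\sigma, \tag{8}$$

with coefficients depending only on $B$ and $\sigma$, that has the following property. For all $y$ and $v_0$, its last term is within $\frac15\|v_0-z\|$ of the solution $z$ of $z=y+\sigma K\varphi(z)$.

For $\sigma=0$ take $v_1=y$. Given the recursion for $\sigma$, let $z$ be the solution for $\sigma+h$, and run the recursion with $y+hK\varphi(v_0)$ in place of $y$. The solution $z'$ that it approximates satisfies $\|z'-z\|\le hB^2\|v_0-z\|\le\frac14\|v_0-z\|$. So its last term is within $(\frac15\cdot\frac54+\frac14)\|v_0-z\|=\frac12\|v_0-z\|$ of $z$. Three successive runs form a recursion for $\sigma+h$. This proves the claim.

Use (8) with $\sigma=1$ and $y=x$, and let $N$ be its length. Let $\mathcal V_q$ be as in the proof of Theorem 1. For an integer $M\ge4$ to be chosen, we construct $U_L\in\mathcal V_{M^L}$ with $\|U_L-u\|\le B^22^{-L}$, starting from $U_0=0$.

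Given $U_0,\dots,U_L$, run (8) from $v_0=U_L$, replacing each $\varphi(v_j)$, as it arises, by a Volterra approximant with error at most $\eta2^{-L}$. These replacements change each term by at most $C\eta2^{-L}$. So for a small fixed $\eta$, every $v_j$ is within $C2^{-L}$ of $u$, and $v_N$ is within $B^22^{-L-1}$ of $u$.

To make the replacements, suppose that $v_j\in\mathcal V_p$ with $p\ge M^L$, and write

$$v_j=\sum_{l=1}^L(U_l-U_{l-1})+(v_j-U_L).$$

The $l$th of these $L+1$ terms has norm at most $a_l=C2^{-l}$. Apply Lemma 1 with $\lambda=t2^L$ and $t_l=t+2(L+1-l)$. For a large fixed $t$, the error is at most $\eta2^{-L}$. By (4) the order is at most

$$C\sum_{l\le L}M^l2^{L-l}+Cp\le C_2\,p,$$

where $C_2\ge1$ is independent of $M\ge4$. Thus $v_N$ has order at most $C_2^NM^L$. We choose $M\ge C_2^N$ and put $U_{L+1}=v_N$. This proves (a) with $\rho=1/\log_2M$. ∎

*Proof of (b):* We construct a random input depending on a parameter. The mean output of every low-order Volterra map will vary slowly with the parameter, while that of the system has a sharp corner.

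We use three classical facts [17], [18]. Bernstein's inequality $\|g'\|\le N\|g\|$ holds in $L^1$ and $L^\infty$ for trigonometric polynomials of degree $N$. A periodic $\kappa$-Lipschitz function is within $C\kappa/N$ of such a polynomial. Finally, the mean of $|\sum_{l=0}^{L-1}\sin4^l\theta|$ is at least $c_0\sqrt L$, with $c_0>0$ absolute.

*Step 1: One layer.* Let $A$ and $L$ be positive integers, to be fixed below, and let $M=2A4^L$. We construct real trigonometric polynomials $g_j$ of degree at most $M^j$ with

$$|g_j|\le1,\qquad\kappa_j:=\max|g_j'|\ge8^j,$$

starting from $g_0=\cos$.

Given $g_j$, let $|g_j'|$ attain its maximum at $\theta_j$, and let $I$ be the interval $|\theta-\theta_j|\le1/(2M^j)$. By Bernstein's inequality, $|g_j'|\ge\kappa_j/2$ on $I$. Let $h$ be the Fejér kernel of degree $AM^j$, centered at $\theta_j$ and with integral one over the circle. Its mass outside $I$ is at most $C/A$. Put $\nu_l=4^lAM^j$ and

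$$p_j(\theta\mid\omega)=h(\theta)\prod_{l=1}^L(1+\sin\nu_l\omega\,\cos\nu_l\theta).$$

Expand the product. A term whose largest index is $l$ has degree at most $4\nu_l/3$ in $\omega$. Including the factor $h$, it has no frequency of modulus less than $\nu_l/3$ in $\theta$. Hence $p_j(\cdot\mid\omega)$ is a probability density, and it has the following property.

(P) Integration against $p_j$ takes a trigonometric polynomial of degree $D$ in $\theta$ to one of degree at most $4D$ in $\omega$.

Let $Y(\theta)=\sum_l\sin\nu_l\theta$. Since $g_j$ is strictly monotone on $I$, there is a $1$-Lipschitz $\varphi_j$ with $\varphi_j(0)=0$ and $(\varphi_j\circ g_j)'=-|g_j'|\operatorname{sign}Y$ almost everywhere on $I$. Define

$$g_{j+1}(\omega)=\gamma\int\varphi_j(g_j(\theta))\,p_j(\theta\mid\omega)\,d\theta .$$

This is bounded by one and has degree at most $M^{j+1}$. Differentiating, and integrating by parts, we get

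$$\gamma^{-1}g_{j+1}'(0)=\int(\varphi_j\circ g_j)\,hY'=-\int(\varphi_j\circ g_j)'\,hY-\int(\varphi_j\circ g_j)\,h'Y. \tag{9}$$

The function $h'\sin\nu_l\theta$ has $L^1$ norm at most $AM^j$ and no frequency of modulus less than $3\nu_l/4$. So the last integral is at most $C\kappa_j\sum_l4^{-l}$ in modulus.

Under the density $h$, the angle $\nu_1\theta$ is uniformly distributed, because $\nu_1$ exceeds the degree of $h$. Thus $\int h|Y|\ge c_0\sqrt L$ and $\int hY^2=L/2$. By the Schwarz inequality, the integral of $h|Y|$ outside $I$ is at most $C\sqrt{L/A}$. Therefore (9) is at least

$$\kappa_j\Big(\tfrac12c_0\sqrt L-C\sqrt{L/A}-C\Big),$$

with absolute constants. Fix a large $A$, and then a large $L$ depending on $\gamma$. We obtain $\kappa_{j+1}\ge8\kappa_j$, as required.

*Step 2: The system.* Stop at level $n$, and let $\varphi_n(a)=|a-g_n(\theta_n)|-|g_n(\theta_n)|$. For a positive integer $W$, consider the cascade

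$$v_0=s,\qquad v_{j+1}(t)=\frac\gamma W\sum_{i=0}^{W-1}\varphi_j\big(v_j(t-iW^j)\big)\quad(j<n),\qquad Gs=\gamma\varphi_n(v_n).$$

It is a system of the kind described in (b). The value $v_n(0)$ is computed on a $W$-ary tree whose leaves are $s(0),s(-1),\dots,s(1-W^n)$.

Assign an angle $\omega$ to the root. Given the angle of a vertex at level $j+1$, draw the angles of its children independently from $p_j$, conditioned on that angle. Give each leaf the cosine of its angle as its value. Let $s$ equal the $i$th leaf value on $[-i,1-i)\cap\mathbb T$, for $0\le i<W^n$, and zero elsewhere.

Let $e_j$ be the mean absolute difference between the value of $v_j$ at a level-$j$ vertex and the value of $g_j$ at its angle. Then $e_0=0$. The Lipschitz condition and the variance bound for an average give $e_{j+1}\le e_j+W^{-1/2}$. So the mean of $(Gs)(0)$ is within $nW^{-1/2}$ of $\Psi(\omega)=\gamma\varphi_n(g_n(\omega))$.

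If $V$ has order at most $q$, then $(Vs)(0)$ is a polynomial of degree at most $q$ in the leaf values. Apply (P) to each monomial, one level at a time, using conditional independence. It follows that the mean of $(Vs)(0)$ is a trigonometric polynomial in $\omega$ of degree at most $D=4^nq$.

*Step 3: The corner.* Let $\zeta$ be a real even Schwartz function whose Fourier transform is nonnegative, nonzero and supported in $2\le|\xi|\le3$. Away from zero the transform of $|y|$ is $-2/\xi^2$, so $\int|y|\zeta(y)\,dy\ne0$. The functional $X\mapsto\int X(\theta_n+y/D)\zeta(y)\,dy$ has norm at most $\|\zeta\|_1$ and annihilates trigonometric polynomials of degree at most $D$. For all real $y$,

$$|g_n(\theta_n+y/D)-g_n(\theta_n)|=\kappa_n|y|/D+O(\kappa_nM^ny^2/D^2).$$

So there is a constant $C_3$ such that, for $q\ge C_3M^n$, the distance from $\Psi$ to these polynomials is at least $c\gamma\kappa_n/D\ge c\gamma2^n/q$.

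Take the largest admissible $n$, and then take $W$ large. This gives (b), with $\delta=1/\log_2M$, for $q\ge C_3$. Smaller values of $q$ are covered by the monotonicity of $E_q$. ∎

The cascades just constructed grow with $q$. For a fixed system of the form (2) there is no loss in the exponent.

**Theorem 4:** Let $f$ be as in (2), and let $Gs$ be a coordinate of the bounded solution $z$. Then $E_q(G)=O(q^{-\rho})$ for every $\rho<1$.

*Proof:* Fix $\rho\in(0,1)$. By a Volterra functional we mean an expression $(Vs)(0)$ in which the kernels may be supported anywhere in $\mathbb R^j$. For $H:S\to\mathbb R^n$, let $E_q(H)$ be the corresponding best error, and put

$$[H]=\sup_S|H|+\sup_{q\ge1}q^\rho E_q(H).$$

This is subadditive, and it is lower semicontinuous under uniform convergence.

Suppose that $\Phi(z,s)$ is Lipschitz in $z$, uniformly in $s$, and that $[\Phi(z,\cdot)]\le A$ for all $z$. We claim that

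$$[\Phi(H(\cdot),\cdot)]\le C(A+[H]), \tag{10}$$

where $C$ depends only on $n$, $\rho$ and the Lipschitz constant.

We may assume that $0<[H]<\infty$. Let $q=2^L$ and $\epsilon=(A+[H])q^{-\rho}$. Choose approximants $U_l$ to $H$ of order $2^l$ and error at most $2[H]2^{-\rho l}$, and put $U_{-1}=0$. Take a cube containing the ranges of $H$ and $U_L$, with a grid of mesh $\epsilon$. At each grid point $z$, replace $\Phi(z,\cdot)$ by an approximant of order $q$ and error at most $2\epsilon$. Interpolate multilinearly in $z$, and extend by projection onto the cube. The result $\tilde\Phi$ is within $C\epsilon$ of $\Phi$ on the cube, and it is $C$-Lipschitz in $z$.

For each $s$, apply Lemma 1 to $\tilde\Phi(\cdot,s)$ with $y_l=U_l-U_{l-1}$, $a_l=C[H]2^{-\rho l}$, $\lambda=1/\epsilon$ and $t_l=2(L-l)$. By linearity, the coefficients of the polynomial are Volterra functionals of order at most $q$. The total error is at most $C\epsilon$, and the order is at most $Cq+C\lambda[H]q^{1-\rho}\le Cq$. Since also $|\Phi|\le A$, this proves (10).

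Let $\pi$ be the Euclidean projection onto a ball about zero that is invariant under (2) and contains the bounded solutions. Let $\Phi_T(z,s)$ be the state at time $T$ starting from $\pi z$ at time zero. By (2), $\Phi_T$ is $1$-Lipschitz in $z$ in the Euclidean norm. Put $A_T=\sup_z[\Phi_T(z,\cdot)]$.

Apply the construction above to $\Phi(z,s)=f(\pi z,s(\tau))$, using Jackson polynomials in $s(\tau)$ at the grid points. The approximant is a polynomial in $s(\tau)$ whose coefficients are Volterra functionals independent of $\tau$. It can therefore be integrated over an interval $I$, which gives

$$\Big[\int_If(\pi H,s(\tau))\,d\tau\Big]\le C|I|\,(1+[H]).$$

Thus the Euler step $H\mapsto H+\int_If(\pi H,s(\tau))\,d\tau$ multiplies $1+[H]$ by at most $1+C|I|$. The Euler approximations on $[0,1]$ converge uniformly on $S$, so $A_1<\infty$.

Next, $\Phi_{2T}(z,s)=\Phi_T(\Phi_T(z,s),s(\cdot+T))$, so (10) gives $A_{2T}\le CA_T$. Hence there is an $a$ such that $A_T\le CT^a$ whenever $T$ is a power of two. The approximants to $\Phi_T$ may be applied to $s1_{[0,T]}$, and so may be taken to involve only the times in $[0,T]$. By (2), the bounded solution at time $T$ is within $Ce^{-cT}$ of $\Phi_T(0,s)$. Time invariance now gives

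$$E_q(G)\le CT^aq^{-\rho}+Ce^{-cT}.$$

Take $T$ comparable to a large multiple of $\log q$. Since $\rho<1$ was arbitrary, the theorem follows. ∎

### 2.4. Comments

The exponent in Theorem 1 cannot be increased. On constant inputs, the problem for a memoryless nonlinearity is ordinary polynomial approximation, and a function that equals $\max(a,0)^r$ near zero has error at least $cq^{-r}$ [17]. In the same way, $\dot z=-z+|s|$ shows that no exponent greater than one is possible in Theorem 4.

Order and memory can be chosen separately. Let

$$\mu(\eta)=\sup_{s\in S}\big|(Gs)(0)-(G(s1_{[-\eta,0]}))(0)\big| ,$$

so that approximately-finite memory means $\mu(\eta)\to0$. The best error attainable with order $q$ and kernels supported in $[0,\eta]^j$ lies between $\max(E_q(G),\frac12\mu(\eta))$ and $E_q(G)+\mu(\eta)$. For the upper bound, apply an approximant to the windowed input. For the lower bound, note that an approximant with memory $\eta$ cannot distinguish the two inputs. Theorems 1, 3(a) and 4 thus supply the term that a quantitative form of the criterion in [1] requires. They also show that the systems concerned have approximately-finite memory.

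We have estimated only the order, and not the number or the size of the kernel coefficients. We have not determined the best exponent in Theorem 3(a). Nor do we know whether a fixed system with finitely many Lipschitz nonlinearities can lose a power of $q$, as the growing cascades of Theorem 3(b) do.
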